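# How many objectives does a distributionally robust vector optimization problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract**
Distributionally robust multiobjective optimization replaces each criterion by its worst-case expectation, a construction tied to the Pareto cone. For an arbitrary proper ordering cone in $\mathbb R^m$, we ask how many real objectives a robust model needs if it is monotone, cash-additive, defined on all bounded losses, and never certifies a false guarantee. We determine this number for every cone and every ambiguity set. For polyhedral cones it is a matroid union rank. We then allow guarantees to hold only for a larger cone. For Monge–Kantorovich balls on compact spaces without isolated points, the objective-wise model over suitable weights is optimal up to a factor $m$. For the $\ell_1$ and Lorentz cones, and any proper mixture of a nominal distribution with an ambiguity set, we locate the threshold between polynomially and exponentially many objectives. It depends on the ambiguity set only through a measure of weak noncompactness.

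**Keywords** Robustness · Ordering cone · Multiobjective optimization · Ambiguity set · Transaction costs · Risk measures

## 1 Introduction

La Torre and Rocca (2024) study stochastic multiobjective problems whose distribution is only known to belong to an ambiguity set. They take the worst case of each criterion separately, in the spirit of Kuroiwa and Lee (2012). The result is an ordinary multiobjective problem with the same number of criteria. Scalarization and stability theory apply to it, and coherent vector risk measures have the same form.

This reduction relies on the componentwise order. Information about trade-offs, or the possibility of exchanging assets at a cost, leads to other ordering cones. The usual response is to use set-valued objectives (Jouini et al., 2004; Hamel & Heyde, 2010; Ehrgott et al., 2014). This paper asks when finitely many real objectives would suffice, and how many are required.

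The closest results concern lattice orders. Cascos and Molchanov (2007) axiomatize risk measures with values in an ordered cone and show that coherent vector-valued ones act on each marginal separately. For the Pareto cone, Ararat and Feinstein (2024) extend this to convex lower semicontinuous functionals. Laudagé (2026) notes that these two hypotheses are unnecessary under cash additivity. Ararat and Feinstein (Remark 3.7) point out that their theorem does not carry over as stated to other cones, and Cialenco and Kováčová (2024) illustrate that a robust supremum may then fail to exist. Eichfelder et al. (2022) reduce individual set optimization problems to multiobjective ones. Here we seek one rule that works for all loss functions.

We prove three main results. None of the lower bounds assumes convexity.

1. **The exact number.** Theorem 5.1 gives the least number of objectives for every proper cone and every ambiguity set. If the ambiguity set spans an infinite-dimensional space, one objective per facet is necessary, and nonpolyhedral cones admit no finite model.
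2. **Near-optimality of the objective-wise model.** Suppose guarantees need only hold for a larger cone. For a class of ambiguity sets that includes Monge–Kantorovich balls on compact spaces without isolated points, no model improves on the objective-wise one by more than a factor $m$ (Theorem 6.1).
3. **A sharp threshold.** For the $\ell_1$ and Lorentz cones, and proper mixtures of a nominal distribution with any ambiguity set, Theorem 6.2 identifies where polynomial growth in $m$ turns into exponential growth. Mixtures with CVaR sets or Kullback–Leibler balls need polynomially many objectives at every fixed positive tolerance. Mixtures with the Monge–Kantorovich balls above need exponentially many at small tolerance.

Section 2 gives motivating examples, Sect. 3 collects preliminaries, and Sect. 4 defines robust models. Section 5 treats exact guarantees and Sect. 6 relaxed ones. Section 7 applies the results to transaction costs. Sections 8 and 9 discuss limitations and conclude.

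## 2 Motivating examples

Let $m=k+1$, write $y=(y_0,y')\in\mathbb R\times\mathbb R^k$, and fix a norm on $\mathbb R^k$. For $0<\theta\le1$ put

$$K_\theta=\{y: y_0\ge\theta\|y'\|\}.\tag{1}$$

The Euclidean norm gives Lorentz cones. With the $\ell_1$ norm, $K_1$ is the solvency cone of a market with cash and $k$ assets subject to bid–ask spreads. Here $y_0$ is the mid-price value of a portfolio, and units are chosen so that closing position $i$ costs $|y'_i|$. The larger cone $K_\theta$ counts only a fraction $\theta$ of these costs.

Take the $\ell_1$ norm, $k=2$, and two scenarios with losses $\pm(0,1,1)$. Their componentwise maximum is not an upper bound for the order of $K_1$. Every vector $(2,t,-t)$ with $|t|\le1$ is a minimal upper bound, so there is no canonical worst case.

One remedy is to introduce a criterion for each of the $2^k$ facets of $K_1$ and take the worst case of each. We will see when this exponential cost can be avoided.

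## 3 Mathematical preliminaries

Let $(\Omega,\mathcal B)$ be a measurable space and $\mathcal L$ the space of bounded measurable real functions with the supremum norm. Elements of $\mathcal X=\mathcal L^m$ are losses.

A cone is *proper* if it is closed, convex, pointed and has interior points. Fix a proper cone $K\subset\mathbb R^m$ and $e\in\operatorname{int}K$. We write $x\le_K y$ when $y-x\in K$, and we order $\mathcal X$ pointwise. For a proper cone $C\supseteq K$ with dual cone $C^*$, let

$$W(C)=\{s\in C^*:\langle s,e\rangle=1\}.$$

Let $E$ be the set of extreme points of the compact convex set $W(K)$. If $K$ is polyhedral, $E$ indexes its facets. For the cones (1) we take $e=(1,0)$, so that $W(K_\theta)=\{(1,\sigma):\|\sigma\|_*\le\theta\}$.

An *ambiguity set* $\mathcal A$ is any nonempty set of probability measures. We use two invariants:

$$q(\mathcal A)=\dim\operatorname{span}\mathcal A,\qquad w(\mathcal A)=\inf_\nu\ \sup_{\mu\in\mathcal A,\ B\in\mathcal B}\big(\mu(B)-\nu(B)\big),$$

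where $\nu$ ranges over finite positive measures. The number $w\in[0,1]$ is a measure of weak noncompactness in the spirit of De Blasi (1977).

We have $w=0$ when $\mathcal A$ has uniformly integrable densities, as do CVaR sets and Kullback–Leibler balls. We have $w=1$ for a Monge–Kantorovich ball of positive radius on a compact metric space without isolated points. Indeed, such a ball contains a sequence of measures with pairwise disjoint finite supports.

Following the parametrization of La Torre and Rocca (2024), for a nominal distribution $\mu_0$ and $0<\lambda\le1$ we put

$$\mathcal A^\lambda=(1-\lambda)\mu_0+\lambda\mathcal A.$$

The definition gives $w(\mathcal A^\lambda)=\lambda w(\mathcal A)$.

**Lemma 3.1** *There are pairwise disjoint events $B_i$ and measures $\mu_i\in\mathcal A$ with $\liminf_i\mu_i(B_i)\ge w(\mathcal A)$.*

**Proof** We use the standard disjointification argument. Choose recursively $\mu_n\in\mathcal A$ and events $A_n$ with

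$$\mu_n(A_n)-2^{n+1}\sum_{i<n}\mu_i(A_n)\ge w(\mathcal A)-2^{-n}.$$

Then $\mu_i(A_n)\le2^{-n}$ for $i<n$. The sets $B_i=A_i\setminus\bigcup_{n>i}A_n$ are disjoint, and $\mu_i(B_i)\ge w(\mathcal A)-2^{1-i}$. □

**Lemma 3.2** *Let $s\in E$. Suppose $f:\mathcal X\to\mathbb R$ is $K$-monotone and $f(X+y)=f(X)+\langle s,y\rangle$ for $y\in\mathbb R^m$. Then $f(X)=\rho(\langle s,X\rangle)$, where $\rho(\xi)=f(\xi e)$ is 1-Lipschitz.*

**Proof** The function

$$\pi(y)=\inf\{\langle s,v\rangle:v\in K,\ y\le_K v\}$$

is finite and sublinear. A linear minorant $\ell$ of $\pi$ satisfies $\ell\in K^*$ and $s-\ell\in K^*$, so it is a multiple of $s$. By the Hahn–Banach theorem, $\pi$ vanishes on $s^\perp$.

Put $Z=X-\langle s,X\rangle e$. The values of $\pm Z$ lie in the convex hull of finitely many points of $s^\perp$. Adding up near-optimal vectors $v$ for these points, we obtain for each $\varepsilon>0$ a vector $v$ with $\pm Z\le_K v$ and $\langle s,v\rangle\le\varepsilon$. Hence $|f(X)-f(X-Z)|\le\varepsilon$. The Lipschitz bound follows from monotonicity and the translation property. □

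The next proof is the finite-difference argument familiar from the Darmois–Skitovich theorem.

**Lemma 3.3** *Let $s_1,\dots,s_n\in E$ be distinct, and let $\rho_i:\mathcal L\to\mathbb R$ be Lipschitz with $\rho_i(0)=0$. If $\sum_i\rho_i(\langle s_i,X\rangle)$ is linear in $X$, then every $\rho_i$ is linear.*

**Proof** Choose $y_1,\dots,y_n$ with $\langle s_1,y_i\rangle=1$ for all $i$ and $\langle s_i,y_i\rangle=0$ for $i\ge2$. Write $\Delta_Yf=f(\cdot+Y)-f$.

For $\xi,\zeta\in\mathcal L$, the operator $\Delta_{\xi y_1}\Delta_{\zeta y_1}\cdots\Delta_{\zeta y_n}$ annihilates linear functions and all terms with $i\ge2$. Therefore $\Delta_\zeta^n\Delta_\xi\rho_1=0$. The sequence $j\mapsto\rho_1(j\zeta+\xi)-\rho_1(j\zeta)$ is thus a bounded polynomial on $\mathbb Z$, hence constant. So $\rho_1$ is additive, and by continuity it is linear. The same argument applies to each index. □

## 4 Finite-dimensional robust models

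We use the monotonicity and translation axioms of Cascos and Molchanov (2007), written for losses.

**Definition 4.1** A *model with $p$ objectives* consists of a closed convex pointed cone $D\subset\mathbb R^p$, a linear map $\iota:\mathbb R^m\to\mathbb R^p$, and a map $R:\mathcal X\to\mathbb R^p$ such that

$$R(0)=0,\qquad R(X+y)=R(X)+\iota y,\qquad X\le_K Y\ \Rightarrow\ R(X)\le_D R(Y).$$

For a proper cone $C\supseteq K$, the model is *$C$-safe for $\mathcal A$* if, for all $X\in\mathcal X$ and $u\in\mathbb R^m$,

$$R(X)\le_D\iota u\quad\Longrightarrow\quad \mathbb E_\mu X\le_C u\ \text{ for all }\mu\in\mathcal A.\tag{2}$$

Let $p(K,C,\mathcal A)$ be the least number of objectives of a $C$-safe model, or $\infty$ if none exists.

Given losses $\phi(x,\omega)$, the robust problem is to minimize $R(\phi(x,\cdot))$ with respect to $D$. Condition (2) says that every target certified by the model is met under all admissible distributions. It does not require the model to recognize every valid target.

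Let $N(K,C)$ be the least number of vectors $s_j\in W(K)$ whose convex hull contains $W(C)$. The objective-wise model

$$R(X)=\Big(\sup_{\mu\in\mathcal A}\mathbb E_\mu\langle s_j,X\rangle\Big)_j,\tag{3}$$

ordered by the Pareto cone, is $C$-safe. On the other hand, (2) with $X=0$ gives $\iota^{-1}(D)\subseteq C$, so $\iota$ is injective. Thus

$$m\le p(K,C,\mathcal A)\le N(K,C).\tag{4}$$

Every value of $R$ lies between $-t\iota e$ and $t\iota e$ for some $t$. By restricting to the subspace of such vectors, we assume from now on that $\iota e\in\operatorname{int}D$. The set

$$S=\{c\in D^*:\langle c,\iota e\rangle=1\}$$

is then compact, and $\|z\|_D=\max_{c\in S}|\langle c,z\rangle|$ is a norm. Put $S_s=\{c\in S:\iota^*c=s\}$.

**Lemma 4.1** *In a $C$-safe model, for every $s\in W(C)$ and $X\in\mathcal X$ there is $c\in S_s$ with*

$$\langle c,R(X)\rangle\ge\sup_{\mu\in\mathcal A}\mathbb E_\mu\langle s,X\rangle.$$

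**Proof** The conic program $\inf\{\langle s,u\rangle:\iota u-R(X)\in D\}$ is strictly feasible at large multiples of $e$. By (2), its value is at least the stated supremum. By conic duality, this value equals $\max_{c\in S_s}\langle c,R(X)\rangle$. □

## 5 Main results

**Theorem 5.1** *For every proper cone $K$ and every ambiguity set $\mathcal A$,*

$$p(K,K,\mathcal A)=\min_{T\subseteq E}\big\{|T|+q(\mathcal A)\dim\operatorname{span}(E\setminus T)\big\},\tag{5}$$

*where $\infty\cdot0=0$. If this number is finite, it is attained by a $D$-sublinear model for which (2) is an equivalence.*

**Proof** Consider a $K$-safe model with $p$ objectives. The functions $f_c=\langle c,R(\cdot)\rangle$, $c\in\mathbb R^p$, form a space $\mathcal V$ of dimension at most $p$. Let $\mathcal V_0$ be the subspace of its linear members.

For $s\in E$ and $c\in S_s$, Lemma 3.2 gives $f_c(X)=\rho_c(\langle s,X\rangle)$. Let $T$ consist of those $s\in E$ for which some $\rho_c$ with $c\in S_s$ is nonlinear. Choose one such $c$ for each $s\in T$. By Lemma 3.3, the corresponding functions $f_c$ are linearly independent modulo $\mathcal V_0$. Hence

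$$p\ge|T|+\dim\mathcal V_0.$$

Now let $s\in E\setminus T$. The functionals $\rho_c$, $c\in S_s$, are linear and span a finite-dimensional space. If they all vanish at $\xi$, then Lemma 4.1 applied to $\pm\xi e$ gives $\mathbb E_\mu\xi=0$ for all $\mu\in\mathcal A$. So each $\mathbb E_\mu$ is a linear combination of these functionals, and $X\mapsto\mathbb E_\mu\langle s,X\rangle$ belongs to $\mathcal V_0$.

Linearly independent measures $\mu_i$ and linearly independent vectors $s_j$ give linearly independent functionals $\mathbb E_{\mu_i}\langle s_j,\cdot\rangle$, as one sees by testing on $X=\xi y$. Therefore $\dim\mathcal V_0\ge q(\mathcal A)\dim\operatorname{span}(E\setminus T)$, which proves the lower bound.

Conversely, let $T$ give a finite value in (5). Let $V$ be the space of bilinear forms on $\operatorname{span}\mathcal A\times\operatorname{span}(E\setminus T)$. Define $R:\mathcal X\to\mathbb R^T\times V$ by

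$$R(X)=\Big(\big(\sup_{\mu\in\mathcal A}\mathbb E_\mu\langle s,X\rangle\big)_{s\in T},\ \ (\nu,s)\mapsto\int\langle s,X\rangle\,d\nu\Big),$$

and let $\iota$ be its restriction to constants. Let $D$ be the product of $\mathbb R^T_+$ with the cone of forms that are nonnegative on $\mathcal A\times(E\setminus T)$. This is a $D$-sublinear model of the required dimension. The inequality $R(X)\le_D\iota u$ says precisely that $\langle s,u-\mathbb E_\mu X\rangle\ge0$ for all $s\in E$ and $\mu\in\mathcal A$. □

**Remark 5.1** For finite $E$ and $q$, the matroid union theorem (Edmonds, 1968) identifies (5) with the largest size of a union of $q$ linearly independent sets of facet normals. For $q=\infty$ the value is $|E|$. For $q\ge2$ it equals $m$ only when $K$ is linearly isomorphic to the Pareto cone. Since an exact model attains the minimum, conservatism never saves an objective.

The same lemmas classify the *vector risk measures for $K$*, by which we mean the models with $p=m$, $\iota=\mathrm{id}$ and $D=K$. A *circuit* is a minimal linearly dependent subset of $E$.

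**Theorem 5.2** *The vector risk measures for a proper cone $K$ are exactly the maps given by*

$$\langle s,R(X)\rangle=\rho_s(\langle s,X\rangle),\qquad s\in E,\tag{6}$$

*where each $\rho_s:\mathcal L\to\mathbb R$ is monotone and cash-additive with $\rho_s(0)=0$, and on each circuit the $\rho_s$ are one and the same linear functional.*

**Proof** Lemma 3.2 gives (6). A circuit carries a relation $\sum a_is_i=0$, unique up to scaling, with all $a_i\ne0$. Then $\sum a_i\rho_{s_i}(\langle s_i,X\rangle)=0$, so the $\rho_{s_i}$ are linear by Lemma 3.3. Taking $X=\xi y$ gives $\sum a_i\rho_{s_i}(\xi)s_i=0$. By uniqueness of the relation, the numbers $\rho_{s_i}(\xi)$ coincide.

Conversely, $E$ spans $\mathbb R^m$, and circuit relations generate all linear relations in $E$. So (6) consistently defines a vector $R(X)$. The axioms follow by testing against each $s\in E$. □

## 6 Stability results

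We now allow $C$ to be larger than $K$. Lemma 3.2 no longer applies, because $W(C)$ need not contain any extreme point of $W(K)$. In its place we extract from an arbitrary model a map whose derivatives involve few weights. The smoothing step adapts Lindenstrauss's (1964) linearization of Lipschitz projections.

**Proposition 6.1** *Given a $C$-safe model for $\mathcal A$ with $p$ objectives, there is a Lipschitz map $G:K\to\mathbb R^p$ with $G(0)=0$ and the following properties.*

*(a) $0\le_D G(y+v)-G(y)\le_D\iota v$ for all $y,v\in K$.*

*(b) For all $s\in W(C)$ and $y\in K$, some $c\in S_s$ satisfies $\langle c,G(y)\rangle\ge w(\mathcal A)\langle s,y\rangle$.*

*(c) At each interior point of differentiability, the derivative of $G$ has the form*

$$Lv=\sum_{j=1}^{pm}\langle s_j,v\rangle d_j,\qquad s_j\in W(K),\quad d_j\in D,\quad\sum_jd_j\le_D\iota e.\tag{7}$$

**Proof** *Step 1: construction of $G$.* Take the events $B_i$ of Lemma 3.1. For infinite $I\subseteq\mathbb N$, let $\mathbf 1_I$ be the indicator of $\bigcup_{i\in I}B_i$, and put $G_I(y)=R(y\mathbf 1_I)$. Since

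$$y\mathbf 1_I\le_K(y+v)\mathbf 1_I\le_K y\mathbf 1_I+v\qquad(v\in K),$$

each $G_I$ satisfies (a). These maps are therefore uniformly Lipschitz. They satisfy (b) by Lemma 4.1, because $\sup_\mu\mathbb E_\mu\mathbf 1_I\ge w(\mathcal A)$. Moreover, $G_{I'}\le_D G_I$ when $I'\subseteq I$.

Fix $c_0\in\operatorname{int}D^*$. Among infinite sets, choose a minimizing sequence $I_n$ for

$$J(I)=\int_K\langle c_0,G_I(y)\rangle\exp(-|y|_2)\,dy.$$

After passing to a subsequence, $G_{I_n}$ converges locally uniformly to a map $G$. Properties (a) and (b) pass to the limit, the latter by compactness of $S_s$. Furthermore,

$$G_{I_n'}\to G\quad\text{for every choice of infinite sets }I_n'\subseteq I_n.\tag{8}$$

Indeed, any subsequential limit lies below $G$. By minimality its integral is at least that of $G$, so it equals $G$.

*Step 2: a monotone set function.* Let $L$ be the derivative of $G$ at $\bar y\in\operatorname{int}K$. By (a), $0\le_D Lv\le_D\iota v$ for $v\in K$. We claim that for each finite $Y\subset\mathbb R^m$ there is a $D$-increasing function $F$ on the subsets of $Y$ such that

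$$Lz\le_D F(U)\le_D Lu\quad\text{whenever }z\in U\subseteq u-K.\tag{9}$$

Take $t>0$ with $\bar y+tY\subset K$. Split $I_n$ into infinite sets $I_{n,z}$, $z\in Y$, and put

$$X_{n,U}=\sum_{z\in U}(\bar y+tz)\mathbf 1_{I_{n,z}}.$$

These losses increase with $U$. For $z,U,u$ as in (9),

$$G_{I_{n,z}}(\bar y+tz)\le_D R(X_{n,U})\le_D G_{I_n}(\bar y+tu).$$

Let $n\to\infty$ and use (8). Then subtract $G(\bar y)$, divide by $t$, and let $t\to0$. Order intervals are bounded and there are finitely many sets $U$, so both limits exist along subsequences. This defines $F$ on nonempty sets. Finally set $F(\emptyset)=Lz_*$, where $z_*$ is a lower bound of $Y$.

*Step 3: smoothing.* Let $\mathbb B_r$ be the Euclidean ball of radius $r$ about the origin. Choose a finite $Y$ such that every $y\in\mathbb B_r$ admits $z\in Y$ with $y-3e\le_K z\le_K y-e$. Then choose $s_1,\dots,s_N$ so dense in $W(K)$ that, for $z\in Y$ and $y\in\mathbb B_r$,

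$$\max_j\langle s_j,z-y\rangle\le1\quad\Longrightarrow\quad z\le_K y+2e.$$

For $h\in\mathbb R^N$ put $U(h)=\{z\in Y:\langle s_j,z\rangle\le h_j\text{ for all }j\}$. If $y\in\mathbb B_r$ and $|h_j-\langle s_j,y\rangle|\le1$ for all $j$, then (9) yields

$$L(y-3e)\le_D F(U(h))\le_D L(y+2e).$$

Let $f$ be the convolution of $h\mapsto F(U(h))$ with a smooth probability density supported in $[-1,1]^N$. By monotonicity, $\partial_jf\in D$. The map $\tilde f(y)=f((\langle s_j,y\rangle)_j)$ satisfies $\|\tilde f(y)-Ly\|_D\le3$ on $\mathbb B_r$. Its derivative lies in the convex cone $\Sigma$ generated by the maps $v\mapsto\langle s,v\rangle d$ with $s\in W(K)$ and $d\in D$.

By the divergence theorem, the average of $\tilde f'$ over $\mathbb B_r$ is $L+O(1/r)$. The cone $\Sigma$ is closed, because its generators with $\langle c_0,d\rangle=1$ form a compact subset of the hyperplane $\{M:\langle c_0,Me\rangle=1\}$. Letting $r\to\infty$ gives $L\in\Sigma$. Carathéodory's theorem reduces the representation to $pm$ terms, and $\sum_jd_j=Le\le_D\iota e$. □

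The first consequence is that the objective-wise model (3) is nearly optimal when $w=1$.

**Theorem 6.1** *If $w(\mathcal A)=1$, then for all proper cones $K\subseteq C$ in $\mathbb R^m$,*

$$\frac{N(K,C)}m\le p(K,C,\mathcal A)\le N(K,C).$$

**Proof** The upper bound is (4). For the lower bound, take $G$ from Proposition 6.1. By Rademacher's theorem, $G$ has a derivative $L$ at some interior point of the order interval $[0,e]$.

Let $s\in W(C)$. By (b), some $c\in S_s$ satisfies $\langle c,G(e)\rangle\ge1$. By (a), for $y\in[0,e]$,

$$0\le\langle c,\iota y-G(y)\rangle\le\langle c,\iota e-G(e)\rangle\le0.$$

Differentiating and using (7) gives

$$s=\iota^*c=L^*c=\sum_{j=1}^{pm}\langle c,d_j\rangle s_j.\tag{10}$$

The coefficients are nonnegative, and pairing with $e$ shows that they sum to one. The vectors $s_j$ do not depend on $s$. Hence $N(K,C)\le pm$. □

We turn to arbitrary ambiguity sets and the cones (1). For a standard Gaussian vector $g$ in $\mathbb R^k$, let

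$$b=\max_{|x|_2=1}\|x\|,\qquad\gamma=(\mathbb E\|g\|/b)^2.$$

For the $\ell_1$ and $\ell_2$ norms, $\gamma\ge2k/\pi$.

**Theorem 6.2** *Fix a norm on $\mathbb R^k$, an ambiguity set $\mathcal A$ and a nominal distribution $\mu_0$. For $0<\theta<1$ and $0<\lambda\le1$, put*

$$\lambda_\theta=\frac{1-\theta}{1+\theta},\qquad p=p(K_1,K_\theta,\mathcal A^\lambda).$$

*(i) If $\lambda\le\lambda_\theta$, then $p=m$.*

*(ii) If $\lambda<1$ and $\lambda w(\mathcal A)<\lambda_\theta$, then $p\le m^d$, where $d$ depends only on $\mathcal A$, $\lambda$ and $\theta$.*

*(iii) If $\lambda w(\mathcal A)>\lambda_\theta$, then*

$$p\ge\frac1{2m}\exp\Big(\frac{\delta^2\gamma}{8\pi^2}\Big),\qquad\delta=(1+\theta)\big(\lambda w(\mathcal A)-\lambda_\theta\big).$$

**Proof** (i) Let $h(y)=y_0+\theta\|y'\|=\max_{s\in W(K_\theta)}\langle s,y\rangle$. For $0\le a\le\lambda_\theta$ define

$$\widetilde X(\omega)=X(\omega)+a\Big(\sup_{\omega'}h\big(X(\omega')-X(\omega)\big)\Big)e.$$

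The supremum is a Lipschitz function of $X(\omega)$, so $\widetilde X\in\mathcal X$. The transformation fixes $0$ and commutes with adding constants. For $s\in W(K_\theta)$,

$$\langle s,\widetilde X\rangle\ge(1-a)\langle s,X\rangle+a\sup_\omega\langle s,X(\omega)\rangle.\tag{11}$$

Suppose $X$ increases by a $K_1$-valued function $V$. Since $h$ is monotone and subadditive, the supremum defining $\widetilde X(\omega)$ decreases by at most $h(V(\omega))$. The increment of $\widetilde X$ therefore has second component $V'$ and first component at least

$$V_0-a(V_0+\theta\|V'\|)\ge\theta_1\|V'\|,\qquad\theta_1:=1-a(1+\theta)\ge\theta.$$

So $X\mapsto\widetilde X$ is monotone from the order of $K_1$ to that of $K_{\theta_1}$.

Take $a=\lambda$, $R(X)=\mathbb E_{\mu_0}\widetilde X$, $\iota=\mathrm{id}$ and $D=K_\theta$. This model is $K_\theta$-safe for $\mathcal A^\lambda$ by (11). Together with (4), this gives $p=m$.

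(ii) We first dominate the worst case by a one-sided moment risk measure of the type studied by Fischer (2003). We then replace that measure by a polynomial in the weight, preserving monotonicity exactly.

*Step 1: reduction to a moment.* By (i) we may assume $\lambda>\lambda_\theta$, so $w(\mathcal A)<1$. Choose $w'\in(w(\mathcal A),1)$ with $a:=\lambda w'<\lambda_\theta$, and define $\widetilde X$ with this $a$. Then $\theta_1>\theta$.

There is a finite measure $\nu'$ with $\mu(B)\le w'+\nu'(B)$ for all $\mu\in\mathcal A$ and $B\in\mathcal B$. By the Hahn decomposition, $\mu\wedge\nu'$ has mass at least $1-w'$. Hence

$$\mu=w'\mu_1+(1-w')\mu_2,\qquad\mu_2\le M\nu,$$

for probabilities $\mu_1,\mu_2$, where $\nu=\nu'/\nu'(\Omega)$ and $M=\nu'(\Omega)/(1-w')$. With $\kappa_0=(\lambda-a)/(1-a)<1$,

$$(1-\lambda)\mu_0+\lambda\mu=a\mu_1+(1-a)\big((1-\kappa_0)\mu_0+\kappa_0\mu_2\big).$$

Choose an integer $r\ge1$ with $\kappa:=\kappa_0M^{1/r}<1$, and put $Z=\widetilde X-\mathbb E_{\mu_0}\widetilde X$. By (11) and Jensen's inequality, for $s\in W(K_\theta)$,

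$$\sup_{\mu\in\mathcal A^\lambda}\mathbb E_\mu\langle s,X\rangle\le\langle s,\mathbb E_{\mu_0}\widetilde X\rangle+\kappa\big\|\langle s,Z\rangle_+\big\|_{L^r(\nu)}.\tag{12}$$

*Step 2: the positive part.* Put $\eta=(\theta_1-\theta)/4$, and choose $\tau\in(0,1)$ with $\kappa(1+7\tau/\eta)\le1$. Define

$$n(z)=|z_0|+\|z'\|,\qquad t(z)=\big(z_0+(\theta+2\eta)\|z'\|\big)_+.$$

For $v\in K_{\theta_1}$ we have $(1-\eta)v_0\ge(\theta+3\eta)\|v'\|$. Therefore

$$\langle s,v\rangle\ge v_0-(\theta+2\eta)\|v'\|\ge\eta\,n(v).\tag{13}$$

If $\langle s,z\rangle>0$, then $z_0>-\theta\|z'\|$. Treating the two signs of $z_0$ separately, we get

$$\langle s,z\rangle>0\quad\Longrightarrow\quad t(z)\ge\eta\,n(z).\tag{14}$$

Let $P$ be a Bernstein polynomial of $u\mapsto u_+$ on $[-1,1]$, of degree large enough that $P(0)\le\tau\eta^2$. It is convex, with $u_+\le P(u)\le1$ and $0\le P'\le1$. It follows that

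$$0\le P(u)-uP'(u)\le P(0)\le\tau\eta^2.\tag{15}$$

With $\varrho=\min\{n,t/\eta\}$, define $\psi_s(0)=0$ and

$$\psi_s(z)=\varrho(z)P\Big(\frac{\langle s,z\rangle}{n(z)}\Big)+\tau t(z).$$

This is Lipschitz in $z$ and polynomial in $s$. By (14) and $0\le P\le1$,

$$\psi_s(z)\ge\langle s,z\rangle_+,\qquad\tau t\le\psi_s\le(\tau+1/\eta)t.\tag{16}$$

We claim that for $v\in K_{\theta_1}$,

$$0\le\psi_s(z+v)-\psi_s(z)\le(1+2\tau/\eta)\langle s,v\rangle.\tag{17}$$

It suffices to bound the derivative almost everywhere along a line of direction $v$. Where $t=0$, the function $\psi_s$ vanishes, and so does its derivative almost everywhere. Where $t>0$, write $u=\langle s,z\rangle/n(z)$. Then

$$\dot\psi_s=\frac\varrho nP'(u)\langle s,v\rangle+\Big[\dot\varrho P(u)-\frac\varrho n\,uP'(u)\dot n\Big]+\tau\dot t,$$

and $\eta\,n(v)\le\dot t\le n(v)$ by (13).

Almost everywhere on $\{\varrho=n\}$ the bracket equals $(P-uP')\dot n$. On $\{\varrho<n\}$ we have $u\le0$ by (14), so the bracket has modulus at most $(P-uP')n(v)/\eta$. In both cases (15) bounds its modulus by $\tau\eta\,n(v)$. Hence $0\le\dot\psi_s\le\langle s,v\rangle+2\tau n(v)$, and (17) follows from (13).

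*Step 3: the root.* For $Z\in\mathcal X$ let

$$A=\|\psi_s(Z)\|_{L^r(\nu)},\qquad T=\|t(Z)\|_{L^r(\nu)}.$$

By (16), either $A=T=0$ or $A/T\in[\tau,\tau+1/\eta]$. Approximating $x^{1/r}+\tau$ in $C^1$, choose a polynomial $Q$ such that $H(x)=Q(x^r)$ satisfies, on this interval,

$$H(x)\ge x,\qquad0\le H'(x)\le1+\tau,\qquad0\le H(x)-xH'(x)\le2\tau.$$

Put $\Psi_s(Z)=TH(A/T)$, with value $0$ when $T=0$. Since $T$ does not depend on $s$, this is a polynomial in $s$ of degree at most $d=r\deg P\deg Q$. Also $\Psi_s(Z)\ge A\ge\|\langle s,Z\rangle_+\|_{L^r(\nu)}$.

The admissible pairs $(A,T)$ form a convex cone. On it, the partial derivatives of $TH(A/T)$ lie in $[0,1+\tau]$ and $[0,2\tau]$. Thus $\Psi_s$ is $K_{\theta_1}$-monotone. For constant $v\in K_{\theta_1}$, Minkowski's inequality, (13) and (17) give

$$\Psi_s(Z+v)-\Psi_s(Z)\le(1+\tau)(1+2\tau/\eta)\langle s,v\rangle+2\tau n(v)\le(1+7\tau/\eta)\langle s,v\rangle.\tag{18}$$

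*Step 4: the model.* Writing $s=(1,\sigma)$, let $R(X)$ be the polynomial

$$\sigma\longmapsto\langle s,\mathbb E_{\mu_0}\widetilde X\rangle+\kappa\Psi_s\big(\widetilde X-\mathbb E_{\mu_0}\widetilde X\big).$$

Let $\iota y$ be the polynomial $\langle s,y\rangle$. Let $D$ be the cone of polynomials of degree at most $d$ that are nonnegative on $\{\|\sigma\|_*\le\theta\}$. The ambient space has dimension $\binom{k+d}d\le m^d$.

Normalization and cash additivity are immediate, and (12) gives safety. For monotonicity, suppose $\widetilde X$ increases by a $K_{\theta_1}$-valued function $V$, and put $v=\mathbb E_{\mu_0}V$. By (18),

$$\kappa\Psi_s(Z+V-v)\ge\kappa\Psi_s(Z-v)\ge\kappa\Psi_s(Z)-\langle s,v\rangle.$$

The first term of $R(X)$ increases by $\langle s,v\rangle$, so $R(X)$ does not decrease. The choices of $r$, $P$ and $Q$ involved neither $k$ nor the norm.

(iii) Take a $K_\theta$-safe model for $\mathcal A^\lambda$ with $p$ objectives, and let $G$ be given by Proposition 6.1. For $\varepsilon>0$ put

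$$\Gamma(x)=G(\varepsilon+\|x\|,x),\qquad x\in\mathbb R^k.$$

Given $x$, choose $\sigma$ with $\|\sigma\|_*=1$ and $\langle\sigma,x\rangle=\|x\|$, and let $s=(1,\theta\sigma)$. By (b), some $c\in S_s$ satisfies $\langle c,\Gamma(x)\rangle\ge\lambda w(\mathcal A)(1+\theta)\|x\|$. By (a), $\langle c,\Gamma(-x)\rangle\le\varepsilon+(1-\theta)\|x\|$. Hence

$$\|\Gamma(x)-\Gamma(-x)\|_D\ge\delta\|x\|-\varepsilon.\tag{19}$$

By the theorems of Rademacher and Fubini, for almost every $\varepsilon$ the map $G$ is differentiable at $(\varepsilon+\|x\|,x)$ for almost every $x$. Fix such an $\varepsilon$. Write $s_j=(1,\sigma_j)$ in (7). For almost every $x$,

$$\Gamma'(x)z=\sum_{j=1}^{pm}\big\langle\sigma_j+\nabla\|x\|,\,z\big\rangle d_j.$$

The vectors $\sigma_j+\nabla\|x\|$ have Euclidean length at most $2b$. For $c\in S$, the numbers $\langle c,d_j\rangle$ are nonnegative with sum at most one. The standard bound for a maximum of Gaussian variables therefore gives

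$$\mathbb E\|\Gamma'(x)g\|_D\le2b\sqrt{2\log(2pm)}.\tag{20}$$

We finish with the Maurey–Pisier rotation argument (Pisier, 1986). Let $\bar g$ be an independent copy of $g$, and put $g_\varphi=g\cos\varphi+\bar g\sin\varphi$. For each $\varphi$, the vectors $g_\varphi$ and $\dot g_\varphi$ are independent standard Gaussians. By Fubini's theorem, almost surely the chain rule applies for almost every $\varphi$. Using (19) and (20),

$$\delta\,\mathbb E\|g\|-\varepsilon\le\int_0^\pi\mathbb E\|\Gamma'(g_\varphi)\dot g_\varphi\|_D\,d\varphi\le2\pi b\sqrt{2\log(2pm)}.$$

Let $\varepsilon\to0$ and rearrange. □

**Corollary 6.1** *Fix $\mathcal A$, $\mu_0$ and $0<\lambda<1$, and use the $\ell_1$ or the $\ell_2$ norm. Then $p(K_1,K_\theta,\mathcal A^\lambda)$ is polynomially bounded in $m$ for every fixed $\theta\in(0,1)$ if and only if $w(\mathcal A)=0$.*

**Proof** If $w(\mathcal A)=0$, apply (ii). Otherwise (iii) applies when $\theta$ is close enough to $1$. □

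## 7 Applications

We return to the market of Sect. 2, with the $\ell_1$ norm and $k\ge2$ risky assets. Put

$$\Lambda(\theta)=\tfrac12\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big].$$

**Proposition 7.1** *(i) Every vector risk measure for $K_1$ is the expectation under a single finitely additive probability.*

*(ii) If $q(\mathcal A)=\infty$, then $p(K_1,K_1,\mathcal A)=2^k$.*

*(iii) If $w(\mathcal A)=1$ and $0<\theta<1$, then*

$$\log p(K_1,K_\theta,\mathcal A)=k\Lambda(\theta)+O(\log k).$$

*In this case $k+1$ objectives suffice if and only if $\theta\le1/k$.*

**Proof** Here $E=\{(1,\sigma):\sigma\in\{\pm1\}^k\}$. For $\sigma'\ne\pm\sigma$, the vectors $(1,\pm\sigma)$ and $(1,\pm\sigma')$ form a circuit. Theorem 5.2 gives (i), and Theorem 5.1 gives (ii).

For (iii), Theorem 6.1 reduces the estimate to one for $N=N(K_1,K_\theta)$. This is the least number of points $\sigma_j\in[-1,1]^k$ whose convex hull contains $[-\theta,\theta]^k$. The count parallels the one for classical random access codes (Ambainis et al., 2002).

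Every sign vector $x$ must satisfy $\langle\sigma_j,x\rangle\ge\theta k$ for some $j$. By Chernoff's bound, each $j$ serves at most a fraction $\exp(-k\Lambda(\theta))$ of the sign vectors. Hence $\log N\ge k\Lambda(\theta)$.

Conversely, fix $x\ne0$ and let $l=\lceil(1+\theta)k/2\rceil$. By symmetry assume $x\ge0$. Over the cyclic shifts of a sign vector $\sigma$ with $l$ positive entries, the average of $\langle\sigma,x\rangle$ is at least $\theta\|x\|_1$. So the half-space $\{\sigma:\langle\sigma,x\rangle\ge\theta\|x\|_1\}$ contains at least a fraction

$$\varepsilon=\frac1k\binom kl2^{-k}=\exp\big(-k\Lambda(\theta)+O(\log k)\big)$$

of all sign vectors. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), some set of $O((k/\varepsilon)\log(k/\varepsilon))$ sign vectors meets every half-space containing such a fraction. The convex hull of this set has support function at least $\theta\|\cdot\|_1$, which proves the upper bound.

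Now suppose $p=k+1$. Then $\iota$ is invertible, and (10) forces $L=\iota$ because $W(K_\theta)$ spans $\mathbb R^m$. Thus $y=\sum_j\langle s_j,y\rangle u_j$ for all $y$, where $u_j=\iota^{-1}d_j\in K_\theta$ and $\sum_ju_j=e$. Taking traces gives

$$k+1=\sum_j\langle s_j,u_j\rangle\le1+1/\theta.$$

Conversely, let $\theta\le1/k$, and let $e_i$ be the coordinate vectors of $\mathbb R^k$. Define

$$R(X)=\frac1{2k}\sum_{i=1}^k\sum_{\pm}\Big(\sup_{\mu\in\mathcal A}\mathbb E_\mu(X_0\pm X_i')\Big)(1,\pm ke_i).$$

This map is the identity on constants, and $(1,\pm ke_i)\in K_\theta$. It follows that $\mathbb E_\mu X\le_{K_\theta}R(X)$ for all $\mu\in\mathcal A$. With $\iota=\mathrm{id}$ and $D=K_\theta$, it is a $K_\theta$-safe model. □

**Remark 7.1** Let $\Omega=[0,1]$, let $\mu_0$ be Lebesgue measure, and fix $0<\lambda<1$. Let $\mathcal A$ be either the CVaR set $\{\mu:\mu\le\mu_0/\alpha\}$ with $0<\alpha<1$, or a Monge–Kantorovich ball of positive radius. In both cases, guarantees for $\mathcal A^\lambda$ that count all transaction costs need exactly $2^k$ objectives.

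The two cases separate once only a fixed fraction $\theta<1$ of the costs is counted. For the CVaR set, polynomially many objectives suffice. For the Monge–Kantorovich ball, $k+1$ suffice when $\theta\le(1-\lambda)/(1+\lambda)$. For every larger $\theta$, exponentially many are necessary, however small the radius.

### 7.1 Computational considerations

The optimal model in Theorem 5.1 and the model (3) are sublinear and monotone. They therefore turn losses that are $K$-convex in the decision into convex vector optimization problems. We make no convexity or running-time claim for the polynomial model of Theorem 6.2(ii), whose degree may be large.

## 8 Discussion

The lower bounds concern models defined on all bounded losses. A particular optimization problem may admit a smaller description. They also use monotonicity and cash additivity, but they place no further restriction on the form of the model or on the cone that orders its objectives.

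Theorem 6.2 leaves two cases undecided. One is the boundary $\lambda w(\mathcal A)=\lambda_\theta$ with $w(\mathcal A)<1$. The other is $\lambda=1$ with $w(\mathcal A)<\lambda_\theta$, which includes relaxed guarantees for unmixed CVaR. Our polynomial construction needs the nominal distribution to have positive weight. Theorem 5.1 has no such restriction.

## 9 Conclusion

For monotone cash-additive models, the number of objectives needed for exact guarantees is determined by the linear dependencies among the extreme weights and by the dimension of the ambiguity set. For relaxed guarantees on the $\ell_1$ and Lorentz cones, with a nominal distribution of positive weight, the invariant $w$ locates the threshold between polynomial and exponential growth. When $w=1$, the objective-wise construction of La Torre and Rocca, applied to suitable weights, is optimal up to a factor $m$ for every pair of nested proper cones.
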